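# Parallel Sweeps Are Asymptotically Optimal under Koopman's Inverse Cube Law at Low Coverage or High Altitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous patrolling game in a planar region when detection follows Koopman's inverse cube law. The attack duration tends to infinity, while the range and the altitude of the sensor shrink in proportion to the available track spacing. If the range is at most a small absolute constant times the spacing, we prove that no patrol asymptotically beats equally spaced parallel sweeps. The admissible range grows exponentially with the altitude. In particular, at zero altitude and for every coverage factor below an absolute constant, the limit value is exactly Koopman's error function formula. Parallel sweeps are also asymptotically optimal for sufficiently weak sensors whose profile is a regular mixture of Gaussians. The constants are not computed, and the remaining parameters are left open.

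## 1. Introduction

A patroller who watches an area from an aircraft or a drone may overlook a nearby attack and notice a distant one. The classical description of such a sensor is the inverse cube law of Koopman (1946, 1956). Koopman computed the probability of detection along straight, equally spaced tracks and found
$$\operatorname{erf}\Big(\frac{\sqrt\pi}{2}\,\mathsf C\Big),$$
where the *coverage factor* $\mathsf C$ is the sweep width divided by the track spacing. This curve is still used to plan search and rescue operations. However, it evaluates a single pattern. It does not say whether curved tracks, crossing tracks or changes of speed could do better.

For a sensor that detects everything within a fixed radius and nothing beyond, the corresponding question is settled by comparing areas. This is how Garrec (2019) obtains the asymptotic value of planar patrolling games. Under Koopman's law every part of the trajectory interacts with every other part, and the area argument is no longer sharp.

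### 1.1. Contribution

Measure lengths in units of the track spacing, so that the detection rate at distance $|x|$ is $a(h^2+|x|^2)^{-3/2}$, where $h\ge0$ is the altitude. We prove that there is an absolute constant $a_0>0$ such that parallel sweeps are asymptotically optimal whenever
$$a\le a_0e^{4h}.$$
The competitors are all walks of speed at most $1$. For each such pair $(a,h)$ we obtain the exact limit value, with no error term in $a$. The case $h=0$ gives Koopman's formula at low coverage. For large $h$ the result covers detection probabilities arbitrarily close to $1$. We also treat weak sensors given by other mixtures of Gaussians.

The proof splits the sensor into a near part and a far part, chosen so that parallel sweeps expose all points equally to the far part. Straightening the walk improves the effect of the near part. A positivity argument in Fourier space controls the main interaction between the two parts. Both steps are exact for parallel sweeps, and in the stated range their remainders absorb the only other term.

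### 1.2. Related literature

**1.2.1. Search and patrolling.** Patrolling games were introduced by Alpern, Morton and Papadaki (2011). Continuous versions with perfect detection are studied by Garrec (2019) and by Alpern, Bui, Lidbetter and Papadaki (2022). Planar search games with a fixed radius are treated by Alpern and Gal (2003).

With imperfect detection, the theory of effort allocation (Stone, 1975) drops the requirement that the effort lie along a path. Work that keeps this requirement includes the numerical methods of Chung et al. (2011) and the approximation algorithms of Kasthurirangan et al. (2025). We know of no earlier proof that parallel sweeps are optimal among all paths for Koopman's law, at any positive coverage.

**1.2.2. Methods.** Comb-shaped sets are asymptotically optimal for the average distance problem (Mosconi and Tilli, 2005) and the compliance problem (Tilli, 2012).

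Our Lemma 4.2 is a linear programming bound in the spirit of Cohn and Kumar (2007). The reduction to Gaussians is used there and by Carneiro, Littmann and Vaaler (2013). Reggiani (2026) uses radial kernels with a prescribed compactly supported projection to prove the optimality of stripes for energies consisting of a perimeter and a quadratic term.

Our Lemma 4.3 is a quantitative analytic form of the planar Kneser–Poulsen theorem of Bezdek and Connelly (2002), from whom we take the idea of moving the configuration in $\mathbb R^4$. See Aishwarya and Li (2025) for other analytic forms.

### 1.3. Organization of the paper

Section 2 presents the model. Section 3 states the results and reduces them to an inequality on a torus. Section 4 gives the tools, and Section 5 proves the inequality. The lemmas are proved in the Appendix.

### 1.4. Notations

The plane carries the Euclidean norm $|\cdot|$ and the Lebesgue measure $\lambda$. The closed disc of center $x$ and radius $r$ is $B_r(x)$. We write $\hat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$, and identify radial functions with functions of the radius. The planar Gaussian $G_T$ is defined by $\hat G_T(\xi)=e^{-T\xi^2}$, and $S(\xi)=\sin(\xi/2)/(\xi/2)$. The letters $c,C$ denote positive constants, and $X\asymp Y$ means $cY\le X\le CY$.

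## 2. The model

### 2.1. Patrolling with imperfect detection

As in Garrec (2019), the game is played on a *simple search space* $Q$. This is a connected set of positive area that is a finite union of pieces with disjoint interiors. Each piece is congruent to the region between the graphs of two continuous functions of bounded variation on a compact interval.

The patroller chooses a $1$-Lipschitz walk $w:\mathbb R_+\to Q$. The attacker chooses a point $y\in Q$ and a time $t\ge0$. Given the attack duration $m$ and a detection rate $k$, the payoff to the patroller is
$$1-\exp\Big(-\int_t^{t+m}k(y-w(s))\,ds\Big).$$
The integral is called the *exposure*. For the rates below, the payoff is upper semicontinuous on the compact set of walks. Hence the game has a value $V_Q(m,k)$ in mixed strategies (Sorin, 2002, Proposition A.10).

### 2.2. Sensors and parallel sweeps

Let $\rho=m/\lambda(Q)$. During one attack the patroller can sweep $Q$ with tracks about $1/\rho$ apart. We fix a *profile* $\kappa$ and use the rate
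$$k_m(x)=\rho\,\kappa(\rho x).$$
After dilating space and time by $\rho$, the rate is $\kappa$ and the attack duration equals the area of $\rho Q$.

All our profiles have the form $\kappa=\int G_T\,d\Pi(T)$ for a positive measure $\Pi$. Koopman's profile is
$$\kappa_{a,h}(x)=\frac{a}{(h^2+|x|^2)^{3/2}},\qquad d\Pi(T)=\sqrt\pi\,a\,T^{-3/2}e^{-h^2/4T}dT .$$
We write $\tau=\int\kappa$. For Koopman's profile $\tau=2\pi a/h$, which is infinite if $h=0$.

Parallel lines with unit spacing produce the exposure and the mean detection probability
$$u(x)=\sum_{j\in\mathbb Z}\int_{\mathbb R}\kappa(x+j,y)\,dy,\qquad P(\kappa)=1-\int_0^1e^{-u(x)}dx .$$
For Koopman's profile, $u(x)=\sum_j 2a/(h^2+(x+j)^2)$.

## 3. Patrolling a simple search space

### 3.1. The asymptotic value

The next theorem is our main result.

**Theorem 3.1.** *There is an absolute constant $a_0>0$ with the following property. Let $Q$ be a simple search space, and let $\kappa=\kappa_{a,h}$ with $h\ge0$ and $0<a\le a_0e^{4h}$. Then*
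$$\lim_{m\to\infty}V_Q(m,k_m)=P(\kappa)=
\begin{cases}\operatorname{erf}\big(\pi\sqrt{2a}\big)&\text{if }h=0,\\[4pt]
1-\displaystyle\int_0^1\exp\Big(-\frac{2\pi a}{h}\,\frac{\sinh2\pi h}{\cosh2\pi h-\cos2\pi x}\Big)dx&\text{if }h>0.\end{cases}$$
*The uniform attack at time $0$ is asymptotically optimal. So are randomly shifted parallel sweeps, completed by a tour of the boundaries of the pieces.*

For $h=0$ the coverage factor is $\mathsf C=\int(1-e^{-2a/x^2})dx=2\sqrt{2\pi a}$, so the first line is Koopman's formula.

**Theorem 3.2.** *Let $\Pi_0$ be a probability measure on $(0,\infty)$ with $\int T^{-2}d\Pi_0<\infty$. There is $\tau_0>0$ such that, for $\Pi=\tau\Pi_0$ with $0<\tau\le\tau_0$, we have $V_Q(m,k_m)\to P(\kappa)$ on every simple search space. The same strategies are asymptotically optimal.*

**Remark 3.1.** We expect Theorem 3.1 to hold for all $(a,h)$. Our proof does not reach the case of zero altitude and coverage of order one.

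### 3.2. An inequality on the torus

**Definition 3.3.** Let $\mathbb T$ be a flat square torus of area $A\ge10^4$. A *track* is a family of $N$ paths in $\mathbb T$, each $1$-Lipschitz on a compact interval, with total duration $L$. Its occupation measure is $\mu$, and its *boundary term* is $b=N+|L-A|$.

We write $w(s)$ for a point of the track, and $\int ds$ for integration over all its paths. Distances and convolutions are computed after lifting the track periodically to the plane.

**Proposition 3.4.** *For the profiles of Theorems 3.1 and 3.2, there is a constant $C_\kappa$ such that every track satisfies*
$$\int_{\mathbb T}e^{-\kappa*\mu}\ \ge\ (1-P(\kappa))A-C_\kappa b .$$

*Proof of Theorems 3.1 and 3.2.* We work after dilation by $\rho$, and fix $\delta>0$.

*Upper bound.* Place $Q$ in a square $Q_0$. Choose a finite union $Q_1$ of nonoverlapping squares in $Q_0\setminus Q$ with $\lambda(Q_0\setminus(Q\cup Q_1))\le\delta$. Given a walk, take its part during the attack at time $0$, and add the horizontal segments at integer heights in $\rho Q_1$. This gives a track on the torus $\rho Q_0$ with $b\le\delta\rho^2+O(\rho)$.

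The integral of $e^{-\kappa*\mu}$ over $\rho Q_1$ is at most $(1-P(\kappa))\rho^2\lambda(Q_1)+o(\rho^2)$. By Proposition 3.4, its integral over $\rho Q$ is at least
$$(1-P(\kappa))\rho^2\lambda(Q)-C\delta\rho^2-o(\rho^2).$$
The exposure due to the walk alone is at most $\kappa*\mu$. Hence every walk detects the uniform attack with probability at most $P(\kappa)+C\delta+o(1)$.

*Lower bound.* Sweep each piece by segments joining its two graphs, with spacing $1+\delta$ and a uniformly random offset. Connect consecutive segments along the graphs. By bounded variation, the total length is $\rho^2\lambda(Q)/(1+\delta)+O(\rho)$.

Add a closed tour of length $O(\rho)$ that contains the boundaries of all pieces, traversed at a small fixed speed $v$, and repeat the whole route periodically. For large $\rho$ the period is shorter than an attack.

A point within distance $R$ of the boundary of a piece receives exposure at least $\kappa(R+1)/v$. Any other point receives the exposure of infinite parallel lines with uniform offset, up to an error that vanishes as $R\to\infty$. Choose $R$ large, then $v$ small. Letting $\delta\to0$ shows that the limit is $P(\kappa)$.

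The explicit expressions follow by summing the series for $u$, and from the identity $1-\operatorname{erf}(z)=\int_0^1e^{-z^2/\sin^2\pi x}dx$. ∎

## 4. Near and far detection

### 4.1. Decomposition

Let $K_t(x)=\pi^{-1}(t^2-|x|^2)^{-1/2}$ for $|x|<t$, and $K_t(x)=0$ otherwise. The integral of $K_t$ along a line is $1$ if the line meets the open disc of radius $t$, and $0$ otherwise. The *lift* of an even function $F$ vanishing at infinity is
$$F^\sharp(x)=\int_0^\infty-F'(t)K_t(x)\,dt=\frac1\pi\int_0^\infty j_F\big(\sqrt{|x|^2+y^2}\big)dy,\qquad j_F(t)=-\frac{F'(t)}t. \tag{4.1}$$
Its integral along a line at distance $d$ from the origin is $F(d)$. If $F$ is integrable, $F^\sharp$ therefore has Fourier transform $\hat F(|\xi|)$. In particular $\hat K_{1/2}=S$.

Let $\theta_v(x)=\sum_je^{-4\pi^2j^2v}\cos2\pi jx$ be the heat kernel of the circle, and let $q(v)=\theta_v''(1/2)$. Set
$$u_*=u(1/2),\qquad \bar n=(u-u_*)\mathbf 1_{[-1/2,1/2]},\qquad n=\bar n^\sharp,\qquad f=\kappa-n .$$

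**Lemma 4.1.** *We have $q>0$, and $q(v)\ge ce^{-4\pi^2v}$ for $v\ge1/4$. The near part $n$ is nonnegative, radially nonincreasing and supported in $B_{1/2}(0)$. The far part is*
$$f=\int G_v*K_{1/2}\,d\varrho(v),\qquad\text{where}\quad\int F\,d\varrho=\iint_0^Tq(y)F(T-y)\,dy\,d\Pi(T).$$
*The positive measure $\varrho$ has mass $u_*$.*

Let $\varphi=1-e^{-\bar n}$, $W=\int\varphi$ and $g=\varphi^\sharp\ge0$. For a track, define
$$p=1-e^{-n*\mu},\qquad Z=f*\mu-u_*,\qquad D=p-g*\mu .$$
Both $Z$ and $D$ vanish for parallel lines with unit spacing. Moreover,
$$e^{-\kappa*\mu}=e^{-u_*}(1-p)e^{-Z},\qquad1-P(\kappa)=e^{-u_*}(1-W),\qquad\int Z=u_*(L-A). \tag{4.2}$$

### 4.2. The far part

The *excess* of a track is
$$\varepsilon(s)=\int_0^1\sin^2(\pi t)\,\big(K_t*\mu(w(s))-1\big)_+dt,\qquad\mathcal E=\int\varepsilon(s)\,ds .$$
Let $\sigma$ be the spectral measure of $\mu-\lambda$, so that $\|F*(\mu-\lambda)\|_2^2=\int\hat F^2d\sigma$ for radial $F$. Finally, put
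$$Y_v=\big(\theta_v*\varphi-\theta_v*\varphi(1/2)\big)\mathbf 1_{[-1/2,1/2]},\qquad\Gamma=u_*\sup_{v>0}\int_0^1Y_v(t-\tfrac12)\frac{dt}t,$$
$$\Theta(\xi)=\iint_0^T(q*q)(y)\,e^{-(T-y)\xi^2}dy\,d\Pi(T).$$

**Lemma 4.2.** *With an absolute constant $C$,*
$$\int(g*\mu-W)Z\ \ge\ \hat\varphi(2\pi)\Big(\frac{\mathcal E}{2\pi^2}\int q*q\,d\Pi+\int S^2\Theta\,d\sigma\Big)-C\Gamma b .$$

### 4.3. The near part

For a planar path $w$ on an interval $I$, let
$$\mathcal C(w)=\int_{\mathbb R^2}\Big(1-e^{-\int_In(x-w(s))ds}\Big)dx .$$
Let $\bar w$ be a straight path of speed $1$ and the same duration. We measure bending and slowing down at scale $R$ by
$$\beta_R(s)^2=1-\frac{|w(s+R)-w(s-R)|}{2R}.$$

**Lemma 4.3.** *Every $1$-Lipschitz path satisfies $\mathcal C(w)\le\mathcal C(\bar w)$. Suppose in addition that $n(r)\le ar^{-3}$, that $R\ge\sqrt a$, and that $-n'(r)\ge car^{-4}$ on $[R,4R]$. Then*
$$\mathcal C(\bar w)-\mathcal C(w)\ge c'a^2R^{-3}\int\beta_R(s)^2ds,$$
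*where $s$ ranges over the times at least $2R$ away from the ends of $I$.*

Let $\mathcal K\ge0$ be the sum of $\mathcal C(\bar w_i)-\mathcal C(w_i)$ over the paths of the track. Since $1-e^{-z}$ is subadditive,
$$\int D\le-\mathcal K+\sum_i\big(\mathcal C(\bar w_i)-W|I_i|\big). \tag{4.3}$$

### 4.4. Regular points

Let $\nu$ be any measure that dominates the image of $\varepsilon(s)ds$ under $w$ and has mass at least $1$ at each endpoint of a path. Call $x$ *regular* if $\nu(B_{30}(x))\le\delta_0$, where $\delta_0$ is a small absolute constant. A *visit* to $x$ is a time $s$ with $|w(s)-x|\le1/2$.

**Lemma 4.4.**

*i) If $s_0$ is a visit to a regular point $x$, there is a unit vector $e$ such that*
$$\int_{s_0-20}^{s_0+20}(1-w'\cdot e)\le C\nu(B_{30}(x)).$$
*The visits to $x$ split into* passes *of duration at most $2$. Two passes of the same path are at least $20$ apart in time.*

*ii) Let $D_J(x)$ be the value of $D(x)$ computed from the pass $J$ alone, and let $O=\sum_JD_J-D$. Then $0\le O\le(n*\mu)^2$. The integral of $O$ over the regular points is at most $C\eta_1^2\mathcal E$, where $\eta_1$ is the Lipschitz constant of $n$ outside $B_{1/4}(0)$.*

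## 5. Proof of Proposition 3.4

Extend each path to a positive integer duration by standing still. This decreases $\int e^{-\kappa*\mu}$ and at most doubles $b$. The track then consists of *unit pieces* of duration $1$. Deleting one of them increases $b$ by at most $2$.

We prove the proposition in three cases.

- **(A)** $\kappa=\tau\kappa_0$ with $\tau$ small. Here $\kappa_0$ is either fixed as in Theorem 3.2, or a Koopman profile of mass $1$ with $h$ in a fixed interval $[h_1,h_2]\subset(0,\infty)$.
- **(B)** $\kappa=\kappa_{a,h}$ with $h$ large and $\tau\le e^{4h}$.
- **(C)** $\kappa=\kappa_{a,h}$ with $\max(h,\sqrt a)$ small.

Case (C) determines $h_1$ and case (B) determines $h_2$. The three cases then cover $a\le a_0e^{4h}$ if $a_0$ is small enough.

### 5.1. Weak sensors and high altitudes

Let $\eta=\sup|u'''|$. In case (A), $\eta\asymp\hat\kappa(2\pi)\asymp\tau$, with constants depending on $\kappa_0$ or on $h_1,h_2$. In case (B), $\hat\kappa(\xi)=\tau e^{-h\xi}$, so $\eta\asymp\hat\kappa(2\pi)=\tau e^{-2\pi h}$. In both cases $\eta$ is small.

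The function $j_{\bar n}$ is $\eta$-Lipschitz and vanishes at $1/2$. By (4.1), $n$ is $C\eta$-Lipschitz and $n-g$ is $C\eta^2$-Lipschitz. Also $\varphi$, and hence $Y_v$, is $C\eta$-Lipschitz. It follows that
$$\hat\varphi(2\pi)=\hat\kappa(2\pi)+O(\eta^2)\ge c\eta,\qquad\Gamma\le C\eta\tau .$$
Moreover $\int q*q\,d\Pi\ge c\eta$. This is clear in case (A). In case (B) it follows from $q*q(T)\ge ce^{-4\pi^2T}$ for $T\ge1$, and from $\Pi((0,1])\le C\hat\kappa(4\pi)=o(\eta)$. Lemma 4.2 therefore gives
$$\int(g*\mu-W)Z\ge c\eta^2\mathcal E-C\eta\tau b. \tag{5.1}$$

Let $F$ be the convex $C^1$ function equal to $e^{u_*-z}$ for $z\ge u_*-1$ and affine below. Put
$$\Lambda=W+u_*(1-W),\qquad\mathcal G=\int F(\kappa*\mu)+\Lambda(L-A).$$
Since $F(z)\le e^{u_*-z}$, by (4.2) it suffices to show that
$$\mathcal G\ge(1-W)A-C_0(\eta^2+\eta\tau)\,b. \tag{5.2}$$

**Step 1: bounded density.** Suppose that $\mu(B_1(x))\le M$ for all $x$, where $M\ge1$, and that
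$$(1+M\tau)M^4\eta^2\ \text{ is sufficiently small}. \tag{5.3}$$
We prove (5.2) with $C_0$ independent of $M$. Take $\nu$ of total mass $\mathcal E+2N$, and write
$$D=(1-e^{-n*\mu}-n*\mu)+(n-g)*\mu .$$
This shows that $|D|\le CM^2\eta^2$ everywhere.

At a regular point $x$, each pass lies within $C\nu(B_{30}(x))^{1/2}$ of a straight path of speed $1$, because $|w'-e|^2\le2(1-w'\cdot e)$. The straight path has $D=0$. Hence $|D_J(x)|\le C\eta^2\nu(B_{30}(x))^{1/2}$. There are at most $M$ passes, and the points that are not regular have area at most $C\nu(\mathbb T)$. With Lemma 4.4 ii), we obtain
$$\|D\|_2^2\le CM^4\eta^4(\mathcal E+N).$$

For a straight segment, $D$ is $O(\eta^2)$ and vanishes farther than $1/2$ from the ends. Thus $\int D\le C\eta^2N$ by (4.3).

We have $|Z|\le CM\tau$ and $1-p\ge c$. Expanding $F$ at $u_*+n*\mu$ gives
$$F(\kappa*\mu)\ge(1-p)(1-Z)+\frac{cZ^2}{1+M\tau}.$$
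Integrating and substituting $p=g*\mu+D$, we get
$$\mathcal G\ge(1-W)A-\int D+\int(g*\mu-W)Z+\int\Big(DZ+\frac{cZ^2}{1+M\tau}\Big).$$
The last integral is at least $-C(1+M\tau)\|D\|_2^2$. Now (5.1) and (5.3) give (5.2).

**Step 2: removing crowded pieces.** Let $H\ge1$, and let $B_{R_1}(0)$ carry nine tenths of the mass of $\kappa$. Choose $M$ with $(M-1)\kappa(R_1+3)\ge(1+H)\tau$.

If a unit disc has mass more than $M$, delete one unit piece that meets it. The remaining exposure is at least $(1+H)\tau$ within distance $R_1$ of that piece, so $|F'|\le e^{-H\tau}$ there. Everywhere else $|F'|\le1+2\min(1,\tau)$. By convexity, $\int F(\kappa*\mu)$ increases by at most
$$\tau\big(0.9e^{-H\tau}+0.1+0.2\min(1,\tau)\big)\le\tau-\tfrac14\tau\min(1,H\tau).$$
Since $\tau=u_*+\int\bar n$, we have $\Lambda\ge\tau-C(\eta^2+\eta\tau)$. The deletion therefore decreases $\mathcal G+C_0(\eta^2+\eta\tau)b$, provided that
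$$\tau\min(1,H\tau)\ge C'(\eta^2+\eta\tau) \tag{5.4}$$
for a constant $C'$ independent of $H$ and $M$. Finitely many deletions reduce (5.2) to Step 1.

In case (A), choose $H$ large, then $M$, then $\tau$ small. Conditions (5.3) and (5.4) then hold. In case (B), take $H=1$ and $M=Ch^2$. Condition (5.4) holds for large $h$. The quantity in (5.3) is at most $Ch^{10}e^{(12-4\pi)h}$, which tends to $0$. This settles cases (A) and (B).

### 5.2. Low altitudes

In case (C) the near part may be singular, and its effect is far from linear. Put $\ell=\max(h,\sqrt a)$ and $\Omega=\log(1/\ell)$. All constants in this subsection are absolute.

**Lemma 5.1.** *There is $r_0>0$ such that the following hold for small $\ell$.*

*i) $u_*\asymp a$, $\ W\asymp\hat\varphi(2\pi)\asymp a/\ell$, and $\Gamma\le CaW$.*

*ii) $f+|\nabla f|\le Ca(1+|x|)^{-3}$, $\ f\ge ca$ on $B_4(0)$, and $|\hat f|\le Ca|S|/(1+\xi^2)$.*

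*iii) $g\le Ca(\ell+|x|)^{-3}$, $\ |\nabla g|\le Ca(\ell+|x|)^{-4}$, and $|\nabla n|\le Ca(h+|x|)^{-4}$.*

*iv) $-n'(r)\ge car^{-4}$ on $[\ell,r_0]$. If a path of duration at least $1$ has a point at distance $r$ from $x$, with $h+r\le r_0$, then $\int n(x-w(s))ds\ge ca(h+r)^{-2}$.*

The next lemma localizes the first assertion of Lemma 4.3.

**Lemma 5.2.** *A straight path satisfies $\mathcal C(\bar w)\le W|I|+Ca\Omega$. For every track and every Lipschitz function $\chi\ge0$,*
$$\int D\chi\le Ca\Omega\Big(\int\sup_{B_{1/2}(w(s))}|\nabla\chi|\,ds+N\sup\chi\Big).$$

By (4.2) and $e^{-Z}\ge1-Z$, it suffices to prove that
$$\int p(1-Z)\le WL+Cb. \tag{5.5}$$

**Step 1: truncating the far field.** Fix constants $H$ and $M$, chosen below. Call a unit piece *crowded* if it meets a unit disc of mass more than $M$. Let $L''$ be the number of crowded pieces, and let $E$ be their union.

The other pieces form a track. We denote its measure, far field, spectral measure and excess by $\mu'$, $Z'$, $\sigma'$ and $\mathcal E'$. Then $\mu'(B_1(x))\le M$ for all $x$, and $Z'\le Z$. Set
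$$\mathcal T=\int\frac{S^2}{1+\xi^2}\,d\sigma',\qquad\mathcal D=\mathcal E'+\mathcal T+L''+b .$$
Since $\Pi([1,2])\ge ca$, we have $\int q*q\,d\Pi\ge ca$ and $\Theta\ge ca/(1+\xi^2)$. Lemmas 4.2 and 5.1 give
$$\int(g*\mu')Z'\ge caW(\mathcal E'+\mathcal T)-C_1aW(b+2L''),$$
with $C_1$ independent of $M$.

Take $H=2C_1+1$. By Lemma 5.1 ii), we can choose $M$ so that $Z\ge aH$ within distance $1$ of $E$. Define
$$\tilde Z=\max\Big(Z',\ aH-2(aH+u_*)\big(\operatorname{dist}(\cdot,E)-\tfrac12\big)_+\Big).$$
Then $Z'\le\tilde Z\le Z$. Moreover $\tilde Z\ge aH$ within distance $1/2$ of $E$, and $\tilde Z=Z'$ beyond distance $1$. Consequently, for an absolute constant $B$,
$$\int(g*\mu)\tilde Z\ge caW\mathcal D-Cb,\qquad|\tilde Z|+|\nabla\tilde Z|\le aB,\qquad\|\tilde Z\|_{H^1}^2\le Ca^2\mathcal D. \tag{5.6}$$
The last estimate uses the bound on $\hat f$, which gives $\|Z'\|_{H^1}^2\le Ca^2\mathcal T$. Hence
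$$\int p(1-Z)\le\int p(1-\tilde Z)\le WL-caW\mathcal D+Cb+\int D(1-\tilde Z). \tag{5.7}$$
It remains to bound the last integral by $o(1)\,aW\mathcal D+Cb$ as $\ell\to0$.

**Step 2: near the defects.** Let $\nu$ consist of the excess measure of the uncrowded track, together with unit atoms at the endpoints of its paths and of all crowded pieces. Its mass is at most $C\mathcal D$. Put
$$X=\{x:\nu(B_{30}(x))>\Omega^2\ell\},\qquad\zeta=(1-\operatorname{dist}(\cdot,X))_+ .$$
Points outside $X$ are regular, and no crowded piece comes within distance $29$ of them.

We have $\int\nu(B_{33}(x))\,d\mu'(x)\le C\mathcal D$. So the $2$-neighborhood of $X$ has $\mu$-measure at most $C\mathcal D/(\Omega^2\ell)$. Lemma 5.2, applied to $\chi=aB-\zeta\tilde Z$, gives
$$\int D\chi\le\frac{Ca^2\mathcal D}{\Omega\ell}+Cb\le\frac{CaW\mathcal D}{\Omega}+Cb .$$
Now $1-\tilde Z=(1-aB)+\chi-(1-\zeta)\tilde Z$, and $aB\le1/2$ for small $\ell$. By (4.3),
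$$\int D(1-\tilde Z)\le-\frac{\mathcal K}2+\frac{CaW\mathcal D}{\Omega}+Cb+\int_{X^c}|D||\tilde Z|. \tag{5.8}$$

**Step 3: a single pass.** Let $x\notin X$, and let $J$ be a pass. Let $s_0\in J$ minimize the distance to $x$, and call this distance $d$. Let $R_0$ be the least power of $2$ not below $d+C_2\Omega^2\ell$, where $C_2$ is a large constant. In what follows, $R$ and $R'$ range over powers of $2$. We claim that
$$|D_J(x)|\le C\Omega^8a\sum_{R_0\le R\le4}R^{-2}\beta_R(s_0). \tag{5.9}$$

Let $e_R$ be the direction of the chord over $[s_0-R,s_0+R]$. The mean of $|w'-e_R|^2$ on that interval is at most $2\beta_R(s_0)^2$. Hence $|e_R-e_{2R}|\le C\beta_{2R}(s_0)$. The deviation $\Delta(y)=w(s_0+y)-w(s_0)-ye_{R_0}$ therefore satisfies
$$|\Delta(y)|\le CR\sum_{R_0\le R'\le R}\beta_{R'}(s_0)\qquad(|y|\le R,\ R_0\le R\le4). \tag{5.10}$$
By Lemma 4.4 i), $\beta_R(s_0)^2\le C\Omega^2\ell/R$. For large $C_2$ this gives $|\Delta(y)|\le(|y|+R_0)/100$.

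Consider the $1$-Lipschitz paths $w_t(y)=w(s_0+y)-t\Delta(y)$, for $|y|\le4$ and $0\le t\le1$. They give $D(x)=D_J(x)$ at $t=0$, and $D(x)=0$ at $t=1$. Since $|x-w_0(y)|\ge\max(d,|y|-|\Delta(y)|-d)$, we have
$$|x-w_t(y)|\ge\frac{|y|+R_0}7-C_2\Omega^2\ell,\qquad\text{hence}\qquad\ell+|x-w_t(y)|\ge\frac{c(|y|+R_0)}{\Omega^2}.$$

Let $U_t=\int n(x-w_t(y))dy$. By Lemma 5.1 iv),
$$e^{-U_t}(h+|x-w_t(y)|)^{-4}\le C(\ell+|x-w_t(y)|)^{-4}.$$
Differentiating in $t$ and using Lemma 5.1 iii), we obtain
$$|D_J(x)|\le C\Omega^8a\int_{-4}^4\frac{|\Delta(y)|}{(|y|+R_0)^4}\,dy .$$
Together with (5.10), this proves (5.9).

**Step 4: summation.** Duration minus chord length increases with the time interval. Thus $\beta_R(s_0)^2\le2\beta_{2R}(s)^2$ whenever $|s-s_0|\le R$. Let $\mathcal S$ be the set of times within $4$ of a visit to a point of $X^c$. Averaging (5.9) over $s$ and summing over the passes gives
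$$\sum_J|D_J(x)|\le C\Omega^8a\sum_{\ell\le R\le4}R^{-3}\int_{\mathcal S}\beta_{2R}(s)\,\mathbf 1_{\{|x-w(s)|\le2R\}}\,ds .$$

By the inequalities of Hölder and Sobolev,
$$\int_{B_{2R}(z)}|\tilde Z|\le CR^{3/2}\|\tilde Z\|_{H^1(B_8(z))}.$$
Times in $\mathcal S$ are uncrowded. So (5.6) gives $\int_{\mathcal S}\|\tilde Z\|_{H^1(B_8(w(s)))}^2ds\le Ca^2\mathcal D$. Furthermore,
$$\int_{\mathcal S}\beta_{2R}^2\le CR^3\Big(\frac{\mathcal K}{a^2}+\mathcal D\Big).$$
This follows from Lemma 4.3 when $8R\le r_0$, and from Lemma 4.4 i) otherwise.

There are $O(\Omega)$ values of $R$. By the Cauchy–Schwarz inequality,
$$\int_{X^c}\sum_J|D_J||\tilde Z|\le C\Omega^9a\sqrt{\mathcal D}\,\big(\sqrt{\mathcal K}+a\sqrt{\mathcal D}\big)\le\frac{\mathcal K}2+C\Omega^{18}a^2\mathcal D .$$
Lemma 4.4 ii) also gives $\int_{X^c}O|\tilde Z|\le Ca^3\mathcal D$. Since $a\asymp W\ell$, inequality (5.8) becomes
$$\int D(1-\tilde Z)\le C\big(\Omega^{-1}+\Omega^{18}\ell\big)\,aW\mathcal D+Cb .$$
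The factor in parentheses tends to $0$ with $\ell$. Thus (5.7) gives (5.5), which completes the proof of Proposition 3.4. ∎

## Appendix: omitted proofs

### Omitted proofs of Section 4

*Proof of Lemma 4.1.* By Jacobi's triple product, $\theta_v(x)=P_v(\cos2\pi x)$, where
$$P_v(z)=\prod_{i\ge1}(1-\alpha^{2i})(1+2\alpha^{2i-1}z+\alpha^{4i-2}),\qquad\alpha=e^{-4\pi^2v}.$$
The factors are positive, affine and increasing on $[-1,1]$. Hence $P_v'$ is positive and nondecreasing there. The assertions on $q(v)=4\pi^2P_v'(-1)$ follow.

Also,
$$-\frac{\theta_v'(t)}t=2\pi\,\frac{\sin2\pi t}{t}\,P_v'(\cos2\pi t)$$
is nonnegative and nonincreasing on $(0,1/2]$. Since $u=\int\theta_T\,d\Pi(T)$, formula (4.1) gives the assertions on $n$.

Let $y_T=(\theta_T-\theta_T(1/2))\mathbf 1_{[-1/2,1/2]}$. This function is $C^1$ on $\mathbb R$ and solves
$$\partial_Ty=y''-q(T)\mathbf 1_{[-1/2,1/2]},$$
starting from the Dirac mass at $0$. Taking Fourier transforms,
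$$e^{-T\xi^2}=\hat y_T(\xi)+S(\xi)\int_0^Tq(z)e^{-(T-z)\xi^2}dz .$$
Thus $G_T=y_T^\sharp+\int_0^Tq(z)\,G_{T-z}*K_{1/2}\,dz$. All terms are nonnegative, so we may integrate with respect to $\Pi$. Finally $\int_0^Tq=\theta_T(1/2)$, so $\varrho$ has mass $u_*$. ∎

*Proof of Lemma 4.2.* For $0\le x\le1/2$, the bound $P_v'\ge P_v'(-1)$ gives
$$-(\theta_v*\varphi)'(x)=\int_0^{1/2}-\varphi'(t)\big(\theta_v(x-t)-\theta_v(x+t)\big)dt\ge\frac{q(v)\hat\varphi(2\pi)}{2\pi}\sin2\pi x .$$
Consequently,
$$Y_v(t-\tfrac12)\ge\frac{q(v)\hat\varphi(2\pi)}{2\pi^2}\sin^2\pi t,\qquad q_\varphi(v):=(\theta_v*\varphi)''(\tfrac12)\ge q(v)\hat\varphi(2\pi). \tag{A.1}$$
The heat equation argument of the previous proof, started from $\varphi$, gives
$$\hat\varphi\,e^{-v\xi^2}S=S\hat Y_v+S^2\int_0^vq_\varphi(z)e^{-(v-z)\xi^2}dz. \tag{A.2}$$

The term $S\hat Y_v$ is $O(\xi^{-4})$. It is the Fourier transform of the continuous kernel
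$$\big(Y_v*\mathbf 1_{[-1/2,1/2]}\big)^\sharp=\int_0^1Y_v(t-\tfrac12)K_t\,dt .$$
By Parseval's formula,
$$\int S\hat Y_v\,d\sigma=\iint_0^1Y_v(t-\tfrac12)\big(K_t*\mu(w(s))-1\big)dt\,ds-(L-A)\int Y_v. \tag{A.3}$$

We now bound the negative part of the integrand. Suppose that $w(s)$ is at distance at least $1$ from both endpoints of its path. In each time direction, the distance to $w(s)$ is $1$-Lipschitz and runs through all of $[0,1]$. Therefore
$$K_t*\mu(w(s))\ge2\int_0^tK_t(r)\,dr=1\qquad(0<t\le1).$$

Next, cover the unit discs around the endpoints by $CN/t^2$ cells of diameter less than $t$. On a cell of mass at least $\pi t$ we again have $K_t*\mu\ge1$. So the times with $K_t*\mu(w(s))<1$ have measure at most $CN/t$.

By (A.1), the right side of (A.3) is thus at least
$$\frac{q(v)\hat\varphi(2\pi)}{2\pi^2}\,\mathcal E-Cb\int_0^1Y_v(t-\tfrac12)\frac{dt}t .$$
Integrate (A.2) with respect to $\sigma$, and then with respect to $\varrho$. By Lemma 4.1, the left side becomes $\int(g*\mu-W)Z$. Applying (A.1) to the last term of (A.2) gives the result. ∎

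*Proof of Lemma 4.3.* First suppose that $n(x)=\psi(|x|^2)$, with $\psi$ smooth and compactly supported. Define
$$w_t(s)=(\sqrt{1-t}\,w(s),\sqrt t\,s,0)\in\mathbb R^4,\qquad U_t(x)=\int_I\psi(|x-w_t(s)|^2)\,ds .$$
The squared distance between $w_t(s)$ and $w_t(s')$ is affine in $t$, with slope
$$\delta(s,s')=(s-s')^2-|w(s)-w(s')|^2\ge0 .$$
We claim that
$$\mathcal C(\bar w)-\mathcal C(w)=\frac1{2\pi}\int_0^1\!\!\int_{\mathbb R^4}e^{-U_t(x)}\!\iint\psi'(|x-w_t(s)|^2)\,\psi'(|x-w_t(s')|^2)\,\delta(s,s')\,ds\,ds'\,dx\,dt. \tag{A.4}$$

Take times $s_1,\dots,s_k$, and complex numbers $\alpha_1,\dots,\alpha_k$ with real part $1$ and sum $\alpha$. Put
$$J(t)=\frac\pi\alpha\exp\Big(-\frac1\alpha\sum_{i<j}\alpha_i\alpha_j|w_t(s_i)-w_t(s_j)|^2\Big).$$
At $t=0$ and $t=1$ the points lie in a plane, and $J(t)$ is the integral of $\prod_ie^{-\alpha_i|x-w_t(s_i)|^2}$ over that plane. The same Gaussian formula in dimension $4$ shows that
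$$J'(t)=-\frac1\pi\sum_{i<j}\delta(s_i,s_j)\,\alpha_i\alpha_j\int_{\mathbb R^4}\prod_le^{-\alpha_l|x-w_t(s_l)|^2}dx .$$

On $[0,\infty)$, the function $\psi$ is a superposition of the functions $e^{-(1+iy)z}$ with a Schwartz weight in $y$. Integrate over these weights and over the times $s_i$. This proves the analogue of (A.4) in which $1-e^{-z}$ is replaced by $\Phi(z)=z^k$ and $e^{-U_t}$ by $-\Phi''(U_t)$. Summing the power series of $1-e^{-z}$ gives (A.4). Its integrand is nonnegative, which proves the first assertion.

For the second assertion, restrict (A.4) to $t\ge1/2$ and to the pairs of times $s\pm y$ with $R\le y\le2R$. Restrict also to the points $x$ within distance $2R$ of $w_t(s)$ whose fourth coordinate is at least $R$. These points fill a volume $cR^4$ and satisfy $U_t(x)\le Ca/R^2\le C$. Their distances to $w_t(s\pm y)$ lie in $[R,4R]$, so the product of the two derivatives is at least $ca^2R^{-10}$. Finally $\delta(s-y,s+y)\ge4R^2\beta_R(s)^2$. Multiplying these bounds gives the assertion.

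In general, $n$ is smooth for $0<|x|<1/2$. Multiply its radial derivative by smooth cutoffs increasing to $1$ on $(0,1/2)$, and pass to the limit by monotone convergence. ∎

*Proof of Lemma 4.4.* Let $\gamma=\int_0^1\sin^2(\pi t)K_t\,dt$. Then
$$\gamma(r)\ge c(1-r)_+^{5/2},\qquad\int_0^1\gamma(r)\,dr=\tfrac14,\qquad\varepsilon(s)\ge\gamma*\mu(w(s))-\tfrac12 .$$

i) No path ends in $B_{30}(x)$. For $|s-s_0|\le21$, put $r(y)=|w(s+y)-w(s)|$. Write $\gamma(r)=\gamma(r)r'+\gamma(r)(1-r')$, and integrate over $y\ge0$ until $r$ reaches $1$. The first term gives $1/4$, and the second is nonnegative. The backward direction also contributes at least $1/4$. Therefore
$$\varepsilon(s)\ge c\big(\tfrac12-r(\tfrac12)\big)=c\int_s^{s+1/2}(1-w'\cdot e_s),$$
where $e_s$ is the direction of the chord.

In each of the consecutive intervals of length $1/8$, choose a time $s$ with $\varepsilon(s)\le8\nu(B_{30}(x))$. Successive windows $[s,s+1/2]$ overlap by at least $1/4$. Since $|w'-e_s|^2\le2(1-w'\cdot e_s)$, all the chosen directions lie within $C\nu(B_{30}(x))^{1/2}$ of the first one, which we call $e$. The inequality
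$$1-w'\cdot e\le2(1-w'\cdot e_s)+|e-e_s|^2$$
gives the stated estimate.

In particular $|w(s)-w(s')|\ge|s-s'|-C\delta_0$ on $[s_0-20,s_0+20]$. This gives the division into passes.

ii) Let $s$ be within $1$ of a visit. The times within $2$ of $s$ already contribute $1/2$ to $\gamma*\mu(w(s))$. Hence $\varepsilon(s)$ bounds the integral of $\gamma(w(s)-w(s'))$ over all other times $s'$. For small $\delta_0$, it follows that points of different passes are at least $3/4$ apart.

Let $U_J(x)=\int_Jn(x-w(s))\,ds$. Then
$$0\le O=\sum_J(1-e^{-U_J})-\big(1-e^{-\sum_JU_J}\big)\le\sum_{J\ne J'}U_JU_{J'} .$$
For $|z|\ge3/4$ we have $n*n(z)\le C\eta_1^2(1-|z|)_+^{7/2}\le C\eta_1^2\gamma(z)$. Integrating over the regular points gives the bound $C\eta_1^2\mathcal E$. ∎

### Omitted proofs of Section 5

*Proof of Lemma 5.1.* On $[-1/2,1/2]$,
$$\bar n(t)=\frac{2a}{h^2+t^2}+O(a),$$
where the remainder is even and smooth, with derivatives $O(a)$.

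i) It follows that $\varphi\asymp\min(1,a(h+|t|)^{-2})$ near $0$, and that $\varphi=O(a)$ elsewhere. Hence $W\asymp a/\ell$ and $\hat\varphi(2\pi)=W+O(a)$. The series for $u$ gives $u_*\asymp a$.

To bound $\Gamma$, split $\varphi$ into a nonnegative function of mass at most $W$ supported in $[-1/8,1/8]$ and a $Ca$-Lipschitz function. The derivative $\theta_v'$ is bounded uniformly in $v$ at distance at least $1/8$ from the integers. So $|Y_v'|\le CW$ on $[1/4,1/2]$. Together with $Y_v(1/2)=0$ and $\int Y_v\le W$, this gives $\Gamma\le CaW$.

ii) The function $f$ is the lift of $\bar f=2a/(h^2+t^2)-\bar n$. Since $u'(1/2)=0$, the function $j_{\bar f}$ is Lipschitz, with $|j_{\bar f}|+|j_{\bar f}'|\le Ca(1+t)^{-4}$. Formula (4.1) gives the upper bounds on $f$ and $\nabla f$.

The measure $\varrho$ has mass $u_*$ and density at most $Ca\int q(y)y^{-3/2}dy\le Ca$. It also satisfies $\varrho([1,2])\ge ca$. Lemma 4.1 now gives the other two assertions.

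iii) The bound on $\nabla n$ follows from $n=\kappa-f$. We have $j_\varphi=j_{\bar n}e^{-\bar n}$, and $\bar n\ge ca(h+t)^{-2}$ where $h+t\le\sqrt a$. Hence
$$j_\varphi\le Ca(\ell+t)^{-4},\qquad|j_\varphi'|\le Ca(\ell+t)^{-5}.$$
Since $j_\varphi(1/2)=0$, formula (4.1) gives the bounds on $g$.

iv) The first assertion follows from $n=\kappa-f$ and ii). For the second, the path spends time at least $h+r$ within distance $h+2r$ of $x$. There $n\ge ca(h+r)^{-3}$, if $r_0$ is small. ∎

*Proof of Lemma 5.2.* The strip perpendicular to a straight segment contributes at most $W|I|$ to $\mathcal C(\bar w)$. Beyond an endpoint, at distance $r$ from it, the near exposure is at most $Ca(h+r)^{-2}$, and it vanishes for $r>1/2$. Integrating the minimum of this bound and $1$ gives the first assertion.

For the second, share the detection probability among the times by setting
$$p_s(x)=n(x-w(s))\,\frac{p(x)}{n*\mu(x)},\qquad m_s=\int p_s .$$
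Thus $p=\int p_s\,ds$ almost everywhere. The function $(1-e^{-z})/z$ is decreasing. For any time interval $I$ of a path, Lemma 4.3 therefore gives
$$\int_Im_s\,ds\le\mathcal C(w|_I)\le W|I|+Ca\Omega .$$
Apply this to the components of $\{s:\chi(w(s))>y\}$, and integrate over $y>0$. By the coarea formula,
$$\int m_s\,\chi(w(s))\,ds\le W\int\chi\,d\mu+Ca\Omega\Big(\int|(\chi\circ w)'|\,ds+N\sup\chi\Big).$$

Write $r=|x-w(s)|$. If $h+r\le\sqrt a$, Lemma 5.1 iv) gives $p_s(x)\le C/(h+r)$. Otherwise $p_s(x)\le n(r)\le Ca(\ell+r)^{-3}$. Hence $\int r\,p_s\,dx\le Ca\Omega$. Likewise $\int|x|g(x)\,dx\le Ca\Omega$.

We may therefore replace $\int m_s\chi(w(s))\,ds$ by $\int p\chi$, and $W\int\chi\,d\mu$ by $\int(g*\mu)\chi$, within the stated error. ∎
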